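# Sampler Comparisons Can Be Sized: Measuring a Decoding Grid at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring $m$ samplers to accuracy $\varepsilon$ on generations of length $T$ takes about $mT/\varepsilon^2$ forward passes if each is run separately. Samplers built on one model can share passes, which raises the question of how many a given comparison needs. We determine this number for every model, benchmark and grid of samplers, up to polylogarithmic factors and the cost of one generation per sampler. It is the value of an explicit design problem, which we call the study size. The lower bound holds even for a procedure that knows the model in advance and adapts to the grades it sees. One procedure that does neither attains it, and given a budget its loss does not grow with the generation length or the vocabulary. On large benchmarks, naming a nearly best sampler costs as much as measuring all of them, up to the same kind of factor and the cost of measuring one. For a monotone sweep of a truncation rule, the study size is the quadratic variation of the separation certificate of Khanbayov and Kurban along the sweep. Coupled decoding can be far from optimal: token-by-token couplings can overspend by a factor $\Omega(m)$, and every coupling by $\Omega(\sqrt m)$.

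## 1 Introduction

A fair comparison of decoding rules sweeps each rule over its hyperparameters, and the sweep is expensive. The re-examination of min-$p$ by Schaeffer et al. (2025) used six thousand A100-hours. Khanbayov and Kurban (2026) asked whether such a study can be sized beforehand. They observed that truncation rules keep nested sets of tokens, coupled the rules step by step, and bounded every accuracy gap by the probability that the coupled runs fork. This separation certificate was at least $0.998$ on each of their grids. They concluded that samplers have to be compared by measurement.

That leaves two questions. The first is what the measurement must cost. A certificate near one does not settle this, since it is compatible with a grid that costs as much as two samplers and with one that costs as much as $m$. The second is how to spend the budget. The best allocation depends on where the samplers differ in an exponentially large tree of contexts, and that tree is visible only through the forward passes we are trying to save.

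We answer both. Any adaptive experiment can be converted into a fixed plan that says how often to visit each context. A nearly cheapest plan can be computed during decoding, by balancing the price of each forward pass against the variance caused by skipping it. The plan can then be carried out for all samplers together, with an overhead that depends only on their number.

**Contributions.** (1) We define the study size and prove that it characterizes the cost of measuring a grid on every instance, which makes one black-box procedure instance-optimal up to polylogarithmic factors (Theorem 2, Corollary 3). (2) We extend the lower bound to choosing a sampler (Theorem 4). (3) We evaluate the study size of a truncation sweep in terms of separation certificates (Theorem 7). (4) We show that coupled decoding can be polynomially suboptimal (Proposition 8).

## 2 Samplers, Calls and Designs

A benchmark has $N$ prompts. A *generation* $y$ is a prompt followed by $|y|$ tokens from a finite vocabulary, with $1\le|y|\le T$, ending at an end-of-sequence token or at the cap. A *context* is a prompt followed by an unfinished continuation. We write $v\prec y$ for the $|y|$ contexts that precede $y$, and $|v|$ for the *depth* of $v$, its number of generated tokens.

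A *call* at $v$ returns the model's next-token distribution there. A *sampler* turns this into its own next-token distribution by a known rule, which may also use the context and the calls at its ancestors. Truncation, temperature, repetition penalties and their compositions all qualify. Fix $m\ge2$ samplers. Let $P_i(v)$ be the probability that sampler $i$, run on a uniformly random prompt, passes through $v$, and let $\mathbb E_i$ denote expectation over $y\sim P_i$. An *outcome* is a function $f$ from generations to $[0,1]$, and the *accuracy* of sampler $i$ is $\mu_i(f)=\mathbb E_i f(y)$.

A *procedure* may call the model at a prompt or at a child of a context it has called. It may read the grade $f(y)$, free of charge, once it has called every $v\prec y$. Its *cost* is the number of distinct contexts called. A procedure is *informed* if it is told every $P_i$ in advance, and *black-box* if it learns them only from its calls.

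Let $\mathrm{OPT}(\varepsilon)$ be the least expected cost, in the worst case over $f$, of an informed procedure whose estimates satisfy

$$\mathbb P\big(|\hat\mu_i-\mu_i(f)|\le\varepsilon\big)\ge 2/3\qquad\text{for every } f \text{ and every } i.$$

This quantity belongs to one model, one benchmark and one grid.

**Definition 1 (Study size).** A *design* assigns a number $n_v\in[0,\infty]$ to each context. Its *cost* is $\sum_v\min\{1,n_v\}$, and the *load* it puts on sampler $i$ at generation $y$ is

$$u_i(y)=\max_{v\prec y}\frac{P_i(v)}{n_v}.$$

The design is *$\varepsilon$-feasible* if $\mathbb E_i\min\{u_i(y),\varepsilon\}\le\varepsilon^2$ for every $i$. The *study size* $\mathrm{Size}(\varepsilon)$ is the infimum of the costs of $\varepsilon$-feasible designs.

One should read $n_v$ as a planned number of visits to $v$, of which only the first is paid for. The load is the importance weight at the most thinly visited prefix, so its mean acts as a variance. Capping it at $\varepsilon$ lets a design abandon an $\varepsilon$ fraction of a sampler's generations.

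Throughout, $0/0=0$, $x/0=\infty$ for $x>0$, and $\log$ has base two. We write

$$k=\big\lceil 1/(N\varepsilon^2)\big\rceil$$

for the number of samples per prompt that gives a sampler $1/\varepsilon^2$ generations.

## 3 Sizing Theory

Section 3.1 states the characterization, Section 3.2 builds the procedure that attains it, and Section 3.3 evaluates it for truncation sweeps. All proofs are collected in Appendix A.

### 3.1 One number gives the cost

**Theorem 2 (Cost of a comparison).** There is an absolute constant $C$ such that the following holds for every model, benchmark, grid and $\varepsilon\in(0,1)$.

*(i)* $\mathrm{Size}(C\varepsilon)\le C\log^2(mk)\,\mathrm{OPT}(\varepsilon)$.

*(ii)* A single black-box procedure takes $\varepsilon$, a guess $S>0$ and $\beta\in(0,1/2]$, and reports estimates for some of the samplers. With probability at least $1-\beta$, every reported estimate is within $6\varepsilon$ and, if $S\ge\mathrm{Size}(\varepsilon)$, all $m$ are reported. Whenever $S\ge\mathrm{Size}(\varepsilon)$, its expected cost is at most $CS\log^2m\,\log(m/\beta)$. Its calls do not depend on the grades.

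Part (i) covers couplings, importance sampling, control variates, sequential tests and any other way of choosing what to generate. Together with part (ii), it compares one fixed procedure with all of them.

**Corollary 3 (Instance optimality).** Suppose $\mathrm{OPT}(\varepsilon)\le b$. Given $\varepsilon$ and $b$, the black-box procedure estimates all $m$ accuracies within $\varepsilon$, with probability at least $0.95$, at expected cost

$$O\big(\log^3m\,\log^2(mk)\big)\cdot(b+mT).$$

The term $mT$ can be dropped if error $O(\varepsilon)$ is accepted. Alternatively, knowledge of $b$ can be dropped at the price of a factor $O(\log\log(4mT/\varepsilon))$.

Foreknowledge of the model and adaptation to the grades therefore save only polylogarithmic factors. If the benchmark has at least $1/\varepsilon^2$ prompts, the displayed factor depends on $m$ alone.

A practitioner may want only the winner. Let $\mathrm{SEL}(\varepsilon)$ be the least worst-case expected cost of an informed procedure that, for every $f$, names a sampler within $\varepsilon$ of the best with probability at least $2/3$.

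**Theorem 4 (Choosing requires measuring).** There is an absolute constant $C$ such that, if $\varepsilon\in(0,1)$ and $N\ge\varepsilon^{-2}\ln m$, then

$$\mathrm{Size}(C\varepsilon)\le C\log^2m\cdot\mathrm{SEL}(\varepsilon)+80\,T/\varepsilon^2 .$$

The last term is the order of the cost of measuring one sampler by plain sampling. The bound also applies to any procedure that estimates all gaps to a reference sampler simultaneously within $\varepsilon/2$, since such a procedure can select.

### 3.2 From design to procedure

An optimal design depends on contexts that have not been called. The following rule looks only at the path already travelled.

Fix a set $I$ of samplers and a price $\theta>0$. We carry a running load $z_i(v)\in[\varepsilon^2,\varepsilon]$ down the tree. Write $v^-$ for the parent of $v$, and set $z_i(v^-)=\varepsilon^2$ when $v$ is a prompt. For $\tau\ge0$, let

$$z_i(v;\tau)=\max\big\{z_i(v^-),\ \min\{\varepsilon,P_i(v)/\tau\}\big\}.$$

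Let $\tau_v$ be the smallest solution of

$$\min\{1,\tau\}=\theta\sum_{i\in I}P_i(v)\big(z_i(v;\tau)-z_i(v^-)\big),\tag{1}$$

and put $z_i(v)=z_i(v;\tau_v)$. A solution exists because the right side is continuous, nonnegative, and zero for $\tau\ge\varepsilon^{-2}$. A generation inherits the load of its parent. Define $W_i=\mathbb E_i z_i(y)-\varepsilon^2$.

**Lemma 5 (Size certificate).** For every $I$ and $\theta$,

$$\sum_v\min\{1,\tau_v\}=\theta\sum_{i\in I}W_i
\qquad\text{and}\qquad
\theta\sum_{i\in I}(W_i-\varepsilon^2)_+\le\mathrm{Size}(\varepsilon).$$

With $S\ge\mathrm{Size}(\varepsilon)$ and $\theta=2S/(|I|\varepsilon^2)$, the rule therefore spends at most $3S$, and at least half of $I$ has $W_i\le2\varepsilon^2$.

To follow the rule, we *thin* each sampler by stopping it at random just before a call. The thinned sampler $i$ arrives at $v$ and continues from it with probability

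$$P_i(v)\,\frac{\varepsilon^2}{z_i(v)}\,\mathbf 1[z_i(v)<\varepsilon]\ \le\ \varepsilon^2\tau_v .\tag{2}$$

This is possible because the factor multiplying $P_i(v)$ is at most one, never increases along a path, and is known before $v$ is called. Running the thinned samplers separately would pay the sum of (2) over $i$. The next lemma pays the maximum.

**Lemma 6 (Shared sampling).** Let at most $m$ distributions $Q_i$ be given on the leaves of a finite rooted tree, with $Q_i(v)$ the mass below $v$. Suppose that *opening* a node reveals the masses of its children. Let $B=2\log m+2$. There is a randomized *round* that

*(i)* opens each internal node $v$ with probability at most $\max_iQ_i(v)$, and only after its parent; and

*(ii)* gives each $i$ either nothing or one leaf whose parent was opened, with leaf $y$ given with probability exactly $Q_i(y)/B$.

The factor $B$ does not depend on the depth of the tree. A round splits a particle when the largest likelihood ratio doubles and merges the copies when it falls back. Processed depth first, it never holds more than $O(\log m)$ particles, however often this happens.

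**The procedure.** Start with $I=\{1,\dots,m\}$ and perform at most $\lfloor\log m\rfloor+1$ phases, stopping if $I$ is empty. In each phase:

1. Set $\theta=2S/(|I|\varepsilon^2)$ and run $R=\lceil 11B\varepsilon^{-2}\ln(3m^2/\beta)\rceil$ independent rounds on the thinned samplers in $I$.
2. When a round gives sampler $i$ a trajectory, record
$$G_i=\frac B{\varepsilon^2}\sum_v z_i(v^-)\big(z_i(v)-z_i(v^-)\big),$$
summed over the contexts at which the trajectory arrived, including the one where it was stopped. If it is a complete generation $y$, also record $F_i=Bz_i(y)f(y)/\varepsilon^2$. Unrecorded values are zero.
3. If the average of $G_i$ over the rounds is at most $3\varepsilon^2$, report the average of $F_i$ and remove $i$ from $I$.

### 3.3 What does nesting add?

A *prefix rule* keeps the most probable tokens up to a cutoff and renormalizes by their mass $Z$. Prefix rules $A_1,\dots,A_m$ on a shared next-token distribution form a *monotone sweep* if, at every context, each keeps a subset of what the next keeps. Varying the parameter of top-$k$, top-$p$ or min-$p$ gives one.

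For $a<b$, the separation certificate of Khanbayov and Kurban (2026), averaged over prompts, is

$$\mathrm{Sep}_t(A_a,A_b)=1-\mathbb E_a\prod_{s\le t}Z_{a,s}/Z_{b,s}.$$

Define its quadratic variation along the sweep by

$$V_t=\max_{1\le i_0<\dots<i_q\le m}\ \sum_{l=1}^q\mathrm{Sep}_t(A_{i_{l-1}},A_{i_l})^2 .$$

**Theorem 7 (Size of a sweep).** For a monotone sweep whose generations all have length $T$,

$$\mathrm{Size}(\varepsilon)\le\frac{O(\log^3m)}{\varepsilon^2}\sum_{t=0}^{T-1}(1+V_t).$$

If $N\ge\varepsilon^{-2}$, then also

$$\mathrm{Size}(\varepsilon)\ge\frac1{4\varepsilon^2}\sum_{t=0}^{T-1}(1+V_t)-mT,$$

and $\mathrm{OPT}(\varepsilon)+mT$ equals $\varepsilon^{-2}\sum_{t<T}(1+V_t)+mT$ up to a factor polylogarithmic in $m$.

At step $t$, a sweep therefore costs as much as $1+V_t$ separate samplers. The certificate between its two extremes is just one candidate in the maximum, and contributes at most one. The intermediate certificates determine the cost, including when they are all too large to bound a gap usefully.

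**Assumptions.** The samplers share one model, next-token probabilities are visible, and calls are cached. Only generated text is graded. The outcome is bounded and otherwise arbitrary. Nesting is used only in Theorem 7.

## 4 What This Means for Coupled Comparisons

A coupled comparison draws one exact generation per prompt from each sampler and correlates the draws. Call the coupling *token-by-token* if, given everything all samplers have emitted so far, each sampler's next token has its own conditional law. Shared Gumbel noise and the grid coupling of Khanbayov and Kurban are of this kind.

**Proposition 8 (Couplings can overspend).** Let $m\ge4$, $T\ge2m$ and $N=\varepsilon^{-2}$. For each statement below there are a model and $m$ prefix rules with $\mathrm{Size}(\varepsilon)\le2NT$ on which it holds.

*(a)* Every token-by-token coupled comparison has expected cost at least $mNT/6$.

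*(b)* Every coupled comparison has expected cost at least $\sqrt m\,NT/2$.

In the example for (a), the grid certificate is $1-2^{-m}$, yet the study size is at most twice the cost of one pass over the benchmark. Part (b) shows that improving the coupling cannot yield Corollary 3. A region that a sampler seldom enters should be generated less often than that sampler would generate it, and then reweighted.

**What to report.** Each $W_i$ is the mean of a bounded statistic along an ordinary run of sampler $i$. It needs the probabilities that the other samplers assign to the same tokens, and no grades. An ungraded pilot can therefore estimate the certificate $\theta\sum_i(W_i-\varepsilon^2)_+$ of Lemma 5, which bounds the study size from below.

## 5 Related Work

**Coupled evaluation.** Our starting point is Khanbayov and Kurban (2026), who supply the nesting, the certificate and the sizing question. Corvelo Benz et al. (2026) show that shared randomness reduces the number of samples needed to compare models. Zhang et al. (2026) combine sequence-level couplings with a characterization of the grades needed to reproduce a report exactly from a fixed bank of responses. We optimize over what is generated. To our knowledge, Theorem 2 is the first instance-wise characterization of that cost.

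**Evaluating several policies.** Dann et al. (2023) and Chen et al. (2024) bound the number of trajectories needed to evaluate several policies. For bandits over known distributions, McMahan and Streeter (2009) bound regret by the sum of pointwise maxima. Eldowa et al. (2024) improve this to a chi-squared capacity and give lower bounds for three families of policy sets. These works charge per trajectory or per round, so they do not address the sharing of prefixes.

**Techniques.** The estimator uses the inverse-probability weights of Horvitz and Thompson (1952). Theorem 2(i) is in the spirit of the Godambe and Joshi (1965) bound, which concerns unbiased estimators under a fixed design. Our proof uses the change of measure familiar from bandits (Kaufmann et al., 2016). Equation (1) is a rent-or-buy balance, as in prize-collecting network design (Goemans and Williamson, 1995). Theorem 7 uses dyadic chaining of the Rademacher–Menshov type.

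The split and merge steps of Lemma 6 come from rare-event simulation (Villén-Altamirano and Villén-Altamirano, 1991; Huber and Kim, 1996; Hairer and Weare, 2014), and its final draw is a form of reservoir sampling (Chao, 1982). What we add is the use of the recursion depth to obtain exact samples at a known rate. The tree rounding of Garg et al. (2000) also keeps nodes with prescribed probabilities, but its loss depends on the depth or on the logarithm of the number of leaves. Both can be of order $T$ here.

## 6 Limitations and Conclusion

**Limitations.** We report no experiments. The constants are large and the powers of the logarithms are not claimed to be sharp, so the guarantees do not promise savings on a grid of a few dozen members. Optimality is in the worst case over outcomes, and known structure in a grader may allow a cheaper study. Theorem 4 says nothing below the cost $T/\varepsilon^2$, which is the relevant range when all samplers are nearly identical. Accuracies refer to the given benchmark, and generalization to new prompts is a separate question. We count model calls, not memory or arithmetic.

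**Conclusion.** Up to polylogarithmic factors, the cost of measuring a grid is set by a design problem on its samplers' prefix probabilities. That problem can be solved well enough during decoding to compete with any experiment tailored to the model. For a truncation sweep, its value is a sum of squared separation certificates.

## References

Chao, M. T. (1982). A general purpose unequal probability sampling plan. *Biometrika*.

Chen, Y., Pacchiano, A., and Paschalidis, I. C. (2024). Multiple-policy evaluation via density estimation. arXiv:2404.00195.

Corvelo Benz, N. L., Tsirtsis, S., Straitouri, E., et al. (2026). Evaluation of large language models via coupled token generation. *AISTATS*.

Dann, C., Ghavamzadeh, M., and Marinov, T. V. (2023). Multiple-policy high-confidence policy evaluation. *AISTATS*.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

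Garg, N., Konjevod, G., and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*.

Godambe, V. P., and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Annals of Mathematical Statistics*.

Goemans, M. X., and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*.

Hairer, M., and Weare, J. (2014). Improved diffusion Monte Carlo. *Communications on Pure and Applied Mathematics*.

Horvitz, D. G., and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*.

Huber, G. A., and Kim, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophysical Journal*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*.

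Khanbayov, R., and Kurban, H. (2026). Truncation samplers are nested: Comparing decoding rules is a measurement problem. arXiv:2610.15570.

McMahan, H. B., and Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT*.

Schaeffer, R., Kazdan, J., and Denisov-Blanch, Y. (2025). Min-p, max exaggeration: A critical analysis of min-p sampling in language models. arXiv preprint.

Villén-Altamirano, M., and Villén-Altamirano, J. (1991). RESTART: A method for accelerating rare event simulations. *International Teletraffic Congress*.

Zhang, H., Yue, H., Deng, B., Zhu, Y., He, J., and Qian, R. (2026). Scoring what matters: Exact feedback reduction for language model comparison. arXiv:2611.31931.

## Appendix A: Proofs

**Lemma 5.** Telescoping along each generation gives $W_i=\sum_vP_i(v)(z_i(v)-z_i(v^-))$. Summing (1) over $v$ proves the identity.

Let $n$ be an $\varepsilon$-feasible design with loads $u_i$. Write $W_i=W_i'+W_i''$, where $W_i'$ collects the contexts with $\tau_v\le n_v$. By (1),

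$$\theta\sum_{i\in I}W_i'=\sum_{v:\,\tau_v\le n_v}\min\{1,\tau_v\}\le\sum_v\min\{1,n_v\}.$$

Fix $y$, and consider the contexts $v\prec y$ with $\tau_v>n_v$ at which $z_i$ strictly increases. If there are any, let $v$ be the last. Their increments total at most

$$z_i(v)=\min\{\varepsilon,P_i(v)/\tau_v\}\le\min\{\varepsilon,u_i(y)\}.$$

Feasibility gives $W_i''\le\varepsilon^2$, so $(W_i-\varepsilon^2)_+\le W_i'$. Take the infimum over $n$. $\square$

**Lemma 6, the construction.** By repeating a distribution, assume there are exactly $m$. Let $\bar Q$ be their average, delete the nodes with $\bar Q(v)=0$, and put $\rho_i=Q_i/\bar Q\in[0,m]$. Insert auxiliary nodes so that each node has at most two children. Opening an original node reveals all masses down to its original children, so the auxiliary nodes need no further opening.

We define a slow walk down the tree. From a node with one child it moves to that child. Between the two children $v_0,v_1$ of a node $v$, place states $(v,l)$ for $l=0,\dots,m$, with $(v,0)=v_0$ and $(v,m)=v_1$, and set

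$$\rho_i(v,l)=(1-l/m)\,\rho_i(v_0)+(l/m)\,\rho_i(v_1).$$

From $v$ the walk moves to $(v,l)$, where $l$ is $m\bar Q(v_1)/\bar Q(v)$ rounded without bias to an adjacent integer. It then takes fair $\pm1$ steps in $l$ until it reaches a child.

Started at the root, the walk visits each node $v$ at most once, and does so with probability $\bar Q(v)$. Each $\rho_i$ is a martingale along it and changes by at most $1$ per move. The $\rho_i$ average to $1$, so $M=\max_i\rho_i$ lies in $[1,m]$ and changes by at most a factor of two per move. Hence the *level* $\lfloor\log M\rfloor$ changes by at most one.

A round runs the following recursion from the root, which has level zero. A node is opened when a move out of it is made.

```
Explore(x):
    j := level(x)
    while level(x) = j:
        if x is a leaf: deposit x; return nothing
        x := one move of the walk from x
        if level(x) = j + 1:
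            x1 := Explore(x); x2 := Explore(x)      (split)
            x := x1 or x2, by a fair coin           (merge)
            if x is nothing: return nothing
    return x                                        (x has level j - 1)
```

View this as a system of weighted particles, in which an invocation at level $j$ handles a particle of weight $2^{-j}$. A move keeps the weight. A split replaces a particle by two of half the weight. A merge keeps one of the two results at random, doubles its weight if it is a particle, and discards the other. A deposit removes a particle.

For a function $\phi$ on states, let $\langle\phi\rangle$ be its weighted sum over the live particles. Splits and merges preserve $\langle\phi\rangle$ in conditional expectation. Moves do so too when $\phi$ is a martingale for the walk.

Let $\psi(x)$ be the expected number of moves the walk takes from $x$ to a leaf. Then $\langle\psi\rangle$ plus the total weight of the moves made so far is a nonnegative martingale. Every weight is at least $1/m$, so the expected number of moves is finite and the round ends almost surely.

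**Lemma 6(i).** Let $\phi_v(x)$ be the probability that the walk started at $x$ is ever at $v$. For internal $v$, the sum of $\langle\phi_v\rangle$ and the total weight of the moves made out of $v$ is a nonnegative martingale starting at $\bar Q(v)$. Each such move has weight $2^{-\lfloor\log M(v)\rfloor}\ge1/M(v)$. Their expected number is therefore at most $M(v)\bar Q(v)=\max_iQ_i(v)$. $\square$

**Lemma 6(ii).** Put $L=\langle\rho_i\rangle$. Just before a deposit at level $j$, there are $j$ outer invocations. Each holds at most one waiting particle, either the second copy of its split or the result of the first. These particles and the one being deposited each contribute less than $2$ to $L$. Hence $L<2j+2\le B$ at that moment. The same count shows that $L$ is bounded at all times.

Give $i$ a register, initially empty. When leaf $y'$ is deposited with weight $w$, let $d=w\rho_i(y')$ and $L'=L-d$. Overwrite the register with $y'$ with probability $d/(B-L')$, which is less than one. The round gives $i$ the final content of its register.

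Fix a leaf $y$ and consider

$$H=\mathbf 1[\text{register}=y]\,(B-L)+\rho_i(y)\langle\phi_y\rangle .$$

Moves, splits and merges preserve $H$ in conditional expectation. After a deposit, the first term has conditional expectation

$$\mathbf 1[\text{register}=y]\,(B-L'-d)+d\,\mathbf 1[y'=y],$$

and the second term has fallen by $d\,\mathbf 1[y'=y]$. So $H$ is a bounded martingale. It starts at $Q_i(y)$ and ends at $B\,\mathbf 1[\text{register}=y]$, and optional stopping proves the claim. $\square$

**Theorem 2(ii).** Apply Lemma 6 to the following tree. The root chooses a prompt. Each context is replaced by an arrival node with two children, a "stop" leaf and a "continue" node. Only opening a continue node requires a call, and its mass under thinned sampler $i$ is (2).

Condition on the earlier phases. Thinned sampler $i$ arrives at $v$ with probability $P_i(v)\varepsilon^2/z_i(v^-)$ if $z_i(v^-)<\varepsilon$. Otherwise the increment of $z_i$ at $v$ is zero. Lemma 6(ii) gives

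$$0\le G_i\le B,\qquad \mathbb EG_i=W_i,$$

$$0\le F_i\le B/\varepsilon,\qquad \mathbb EF_i=\mathbb E_i\big[f(y)\mathbf 1[z_i(y)<\varepsilon]\big],\qquad \mathbb EF_i^2\le B(1+W_i/\varepsilon^2).$$

Let $\eta=\exp(-R\varepsilon^2/(11B))\le\beta/(3m^2)$. By the multiplicative Chernoff bounds, a sampler with $W_i\le2\varepsilon^2$ is reported except with probability $\eta$, and one with $W_i\ge4\varepsilon^2$ is reported with probability at most $\eta$.

If $W_i<4\varepsilon^2$, the bias of $F_i$ is at most $\mathbb E_iz_i(y)/\varepsilon\le5\varepsilon$, and its variance is at most $5B$. By Bernstein's inequality, its average is then within $6\varepsilon$ of $\mu_i$ except with probability $2\eta$. There are at most $m^2$ pairs of a sampler and a phase, so with probability at least $1-\beta$ none of these exceptions occurs.

Now let $S\ge\mathrm{Size}(\varepsilon)$. By Lemma 5, at most $|I|/2$ samplers have $W_i>2\varepsilon^2$. On the event above, $I$ at least halves in each phase and ends empty. For any $I$, Lemma 6(i), (2) and Lemma 5 bound the expected cost of a phase by

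$$\sum_v\min\{1,R\varepsilon^2\tau_v\}\le R\varepsilon^2\sum_v\min\{1,\tau_v\}\le3SR\varepsilon^2 .$$

Summing over the phases gives $O(S\log^2m\,\log(m/\beta))$. The calls and the tests never use $f$. $\square$

**Theorem 2(i).** Fix an informed procedure with accuracy $\varepsilon$ and worst-case expected cost $b$. We run it on a random outcome and read a design off its behaviour.

*Step 1: cells.* Let $K=\lceil\log(mk)\rceil+1\ge2$. For a generation $y$, put $J=\lfloor\log|y|\rfloor$. Its *scales* are the integers $j$ with $\max\{0,J-K+1\}\le j\le J$. Let

$$d_j=2^j\big(\lfloor|y|/2^j\rfloor-1\big).$$

Then $2^j\le|y|-d_j<2^{j+1}$ and $d_J=0$, and $d_j-d_{j+1}\in\{2^j,2^{j+1}\}$ for $j<J$.

The *cell* of $y$ at scale $j$ is the pair consisting of $j$ and the prefix of $y$ at depth $d_j$. We write $y\in c$ if $c$ is a cell of $y$, $P_i(c)$ for the mass of these generations, and $j(c)$ for the scale. A cell determines $\lfloor|y|/2^j\rfloor$, and hence $J$ and all coarser cells of its members. The cell at scale $J$ is the *top cell*.

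The *segment* of a cell at scale $j<J$ consists of its members' common prefixes at depths in $(d_{j+1},d_j]$. The segment of a top cell is its prompt. Each segment has at most $2^{j(c)+1}$ contexts. The contexts $v\prec y$ that lie in none of the segments of $y$'s cells form the *tail* of $y$. It is empty if $0$ is a scale of $y$, and otherwise has at most $2^{J-K+2}\le2^{J+1}/(mk)$ contexts.

A cell is *touched* when one of its members is graded. In every run,

$$\sum_{c\text{ touched}}2^{j(c)}\le(K+2)\cdot\text{cost}.\tag{3}$$

Indeed, the touched top cells of one prompt have distinct scales, so they contribute at most twice the length of its longest graded generation. For any other touched cell, choose a graded member and charge its $2^j$ contexts at depths $d_j,\dots,d_j+2^j-1$. A charged context and the scale determine the cell. A charged context $v$ also satisfies $2^{J-1}\le|v|<2^{J+1}$, so $\lfloor\log|v|\rfloor-K<j\le\lfloor\log|v|\rfloor$. It is therefore charged at most $K$ times, which proves (3).

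*Step 2: a random outcome and a design.* Mark each cell independently with probability $\alpha=1/(100K)$. Also give each generation an independent private mark. Let $f(y)=1$ if $y$ or one of its cells is marked, and $f(y)=0$ otherwise. Since $y$ has at most $K$ cells, the private probabilities can be chosen so that $\mathbb P(f(y)=1)=0.01$ for every $y$.

Let $p_c$ be the probability that the procedure touches $c$ on this outcome, and let $\lambda=2000/\alpha$. Call $c$ *light* if $\lambda p_c\le1$. Put $\nu_c=\lambda p_c$ for light cells and $\nu_c=\infty$ for the others. For $y$ with top cell $c$, let

$$\omega(y)=\sum_{i:\,P_i(y)>0}P_i(y)\min\{\varepsilon^{-2},\ \nu_c/P_i(c)\}.$$

Define the design

$$n_v=\sum_{c:\ v\in\text{segment}(c)}\nu_c+\sum_{y:\ v\in\text{tail}(y)}\omega(y).$$

Since $P_i(c)\le1/N$, a top cell satisfies $\sum_{y\in c}\omega(y)\le m\min\{k,\nu_c\}\le mk\min\{1,\nu_c\}$. The bounds on segments and tails, together with (3), give

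$$\sum_v\min\{1,n_v\}\le4\sum_c2^{j(c)}\min\{1,\nu_c\}\le4\lambda(K+2)\,b=O(K^2)\,b.\tag{4}$$

*Step 3: reduction to cell loads.* Let $r_i(y)=\max_{c\ni y}P_i(c)/\nu_c$. Steps 4 and 5 prove that, for every $i$,

$$\mathbb E_i\min\{r_i(y),\varepsilon\}\le C_1\varepsilon^2,\qquad C_1=3\cdot10^5.\tag{5}$$

We first deduce feasibility. Fix $s\ge\varepsilon^2$, and call $y$ *good* if $P_i(y)>0$ and $r_i(y)\le s$. Let $y$ be good and $v\prec y$. Either $v$ lies in the segment of a cell $c\ni y$, and $\nu_c\ge P_i(c)/s$, or it lies in the tail of $y$, and $\omega(y)\ge P_i(y)/s$. Hence $sn_v$ is at least the good mass below $v$.

So if $P_i(v)/n_v>2s$, more than half of the mass below $v$ is not good. Summing over the minimal such contexts gives $P_i(u_i>2s)\le2P_i(r_i>s)$. Integrating over $s$, with $C_2=2C_1+1$,

$$\mathbb E_i\min\{u_i,C_2\varepsilon\}\le2\varepsilon^2+4\,\mathbb E_i\min\{r_i,C_2\varepsilon/2\}\le(2+2C_1C_2)\varepsilon^2\le(C_2\varepsilon)^2 .$$

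The design is thus $C_2\varepsilon$-feasible. It stays feasible for larger parameters, because $\min\{u,x\}/x^2$ is nonincreasing in $x$. With (4), this proves the theorem once (5) is established.

*Step 4: a perturbation that the procedure cannot detect.* Every light cell satisfies

$$P_i(c)\le2\varepsilon.\tag{6}$$

Otherwise, overwrite $f$ on $c$ once with zeros and once with ones. The two accuracies differ by more than $2\varepsilon$. With the same internal randomness, both runs agree with the original run until $c$ is touched. If it is never touched, at least one of the two estimates is wrong. So $1-p_c\le2/3$, contradicting $p_c\le1/\lambda$.

Suppose (5) fails for $i$. Let $x_c$ be $\min\{1,P_i(c)/(\varepsilon\nu_c)\}$ rounded down to a power of two, with zero left unchanged. Call $c$ a *record* if $x_c\ge\varepsilon$ and $x_c>x_{c'}$ for every coarser cell $c'$ of its members. Records are light.

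The records containing a given $y$ have distinct values, which sum to at most $2$. Their sum is also at least $\min\{r_i(y),\varepsilon\}/(2\varepsilon)-\varepsilon$. Put $\gamma_c=x_c/100$. The failure of (5) gives $\sum_{\text{records}}\gamma_cP_i(c)>1000\varepsilon$, and by (6) each term is less than $\varepsilon$. So there is a set $U$ of records with

$$\Delta:=\sum_{c\in U}\gamma_cP_i(c)\in[1000\varepsilon,\ 1001\varepsilon].$$

For $c\in U$, the definition of $x_c$ gives

$$\nu_c\gamma_c\le P_i(c)/(100\varepsilon).\tag{7}$$

Draw independent $\zeta_c\sim\mathrm{Bernoulli}(\gamma_c)$ for $c\in U$, and additionally mark the cells with $\zeta_c=1$. Call the resulting outcome $f'$, and put $X=\mu_i(f')-\mu_i(f)$. For each $y$, the sum $g$ of $\gamma_c$ over its cells in $U$ is at most $0.02$. Its grade therefore rises with probability at least $0.99(1-e^{-g})\ge0.98g$. Hence

$$0\le X\le X^+:=\sum_{c\in U}\zeta_cP_i(c),\qquad \mathbb EX^+=\Delta,\qquad \mathbb EX\ge0.98\Delta.\tag{8}$$

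The *view* of a run consists of the procedure's randomness, all marks outside $U$, and whether each cell of $U$ is marked, revealed when it is first touched. The view determines the run. Bounding relative entropy by the chi-squared divergence,

$$\mathrm{KL}\big(\mathrm{Bernoulli}(\alpha)\,\|\,\mathrm{Bernoulli}(\alpha+\gamma_c(1-\alpha))\big)\le2\gamma_c^2/\alpha .$$

By the chain rule and (7), the relative entropy of the view under $f$ with respect to the view under $f'$ is at most

$$\frac2\alpha\sum_{c\in U}p_c\gamma_c^2\le\frac{2\Delta}{100\,\varepsilon\lambda\alpha}<0.011 .$$

By Pinsker's inequality, the two views are within total variation distance $0.08$.

*Step 5: an accurate procedure would detect it.* For $c\in U$ we have $P_i(c)\le200\varepsilon\gamma_c$. This follows from $\nu_c\le1$ when $x_c<1$, and from (6) when $x_c=1$.

Let $\bar\mu$ be the conditional mean of $\mu_i(f)$ given the marks outside $U$. Changing the mark of $c$ changes $\mu_i(f)$ by at most $P_i(c)$, so the Efron–Stein inequality gives

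$$\mathbb E(\mu_i(f)-\bar\mu)^2\le\alpha\sum_{c\in U}P_i(c)^2\le200\alpha\varepsilon\Delta\le\varepsilon\Delta .$$

Thus $|\mu_i(f)-\bar\mu|>\Delta/5$ has probability at most $0.025$. By (6), $\mathrm{Var}\,X^+\le2\varepsilon\Delta$. Chebyshev's and Markov's inequalities, with (8), give

$$\mathbb P(X<\Delta/2)\le\mathbb P(X^+<3\Delta/4)+\mathbb P(X^+-X>\Delta/4)\le0.032+0.08 .$$

The event $\hat\mu_i-\bar\mu\ge\Delta/4$ is determined by the view. When the procedure runs on $f$, its probability is at most $1/3+0.025<0.36$. When it runs on $f'$, its probability is at least $2/3-0.025-0.112>0.52$. This contradicts Step 4 and proves (5). $\square$

**Corollary 3.** We first show that, for $\kappa\ge1$,

$$\mathrm{Size}(\varepsilon)\le\kappa^2\big(\mathrm{Size}(\kappa\varepsilon)+mT\big).\tag{9}$$

Let $n$ be $\kappa\varepsilon$-feasible. Call $v$ *overloaded* for $i$ if $P_i/n$ exceeds $\kappa\varepsilon$ at $v$ or at an ancestor. The generations passing through such contexts have $P_i$-mass at most $\kappa\varepsilon$. Consider the design

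$$\kappa^2n_v+\frac\kappa\varepsilon\sum_iP_i(v)\,\mathbf 1[v\text{ is overloaded for }i].$$

Its second term sums to at most $\kappa^2mT$. Its loads are at most $\min\{u_i,\kappa\varepsilon\}/\kappa^2$, so it is $\varepsilon$-feasible. This proves (9).

Theorem 2(i) and (9) give $\mathrm{Size}(\varepsilon/6)\le36C^2(C\log^2(mk)\,b+mT)$. Run Theorem 2(ii) at parameter $\varepsilon/6$, with this bound as $S$ and with $\beta=0.05$. To drop $mT$, run it at parameter $C\varepsilon$ with $S=C\log^2(mk)\,b$. That claim is trivial if $C\varepsilon\ge1$.

If $b$ is unknown, try $S=2^t$ and $\beta=1/(40t^2)$ for $t=1,2,\dots$ at parameter $\varepsilon/6$. Abort a trial at ten times the cost bound of Theorem 2(ii), and stop at the first trial that reports every sampler. The error probabilities sum to less than $0.05$. Once $2^t\ge\mathrm{Size}(\varepsilon/6)$, each trial finishes with probability at least $7/8$, so the expected total cost is of the order of the first such trial's cap. The design $n_v=36\sum_iP_i(v)/\varepsilon^2$ shows that this trial has $t=O(\log(mT/\varepsilon))$, which gives the stated factor. $\square$

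**Theorem 4.** Repeat the proof of Theorem 2(i) for a selection procedure, noting that $k\le2$. Let $\pi$ be the law of the sampler it names on the random outcome $f$, and let $P_\pi=\sum_l\pi_lP_l$. For light cells, now set

$$\nu_c=\lambda p_c+10P_\pi(c)/\varepsilon^2 .$$

Since $\sum_{c\ni y}2^{j(c)}\le2T$, this adds at most $80T/\varepsilon^2$ to (4). Inequality (6) holds because $P_i(c)\le1/N\le2\varepsilon$. The rest of Steps 3 and 4 is unchanged. It remains to replace Step 5.

Put $\Delta_l=\sum_{c\in U}\gamma_cP_l(c)$. By (7) and $\gamma_c\ge\varepsilon/100$,

$$\gamma_cP_\pi(c)\le\varepsilon P_i(c)/1000\le\gamma_cP_i(c)/10 .$$

Hence $\sum_l\pi_l\Delta_l\le\Delta/10$. On $f$, the procedure therefore names a sampler with $\Delta_l>\Delta/2$ with probability at most $1/5$.

On $f'$, we have $\mathbb E\mu_l(f')\le0.01+\Delta_l$ for every $l$, and $\mathbb E\mu_i(f')\ge0.01+0.98\Delta$ by (8). Each cell belongs to one prompt, so each $\mu_l(f')$ is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality, all $m$ accuracies are within $2\varepsilon$ of their means except with probability $2me^{-8N\varepsilon^2}\le1/64$.

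When they are, every sampler with $\Delta_l\le\Delta/2$ is more than $\varepsilon$ worse than sampler $i$. So on $f'$ the procedure names a sampler with $\Delta_l>\Delta/2$ with probability at least $2/3-1/64$. This exceeds $1/5$ by more than $0.08$, contradicting Step 4. $\square$

**Theorem 7, upper bound.** Let $\iota(v)$ be the least $i$ with $P_i(v)>0$, or $\infty$ if there is none. It never decreases along a path. For $a<b$ and $v$ in the support of $A_a$, nesting gives $P_b(v)=P_a(v)\prod_{s\le|v|}Z_{a,s}/Z_{b,s}$. Consequently

$$P_i(v)\le P_b(v)\quad\text{if }\iota(v)\le b\le i,\qquad
\mathrm{Sep}_t(A_a,A_b)=\sum_{|v|=t,\ a<\iota(v)\le b}P_b(v).\tag{10}$$

For $b\in\{1,\dots,m\}$, let $b'$ be $b$ with its lowest nonzero binary digit cleared, and let $h=\lfloor\log m\rfloor+1$. The intervals $(b',b]$ have at most $h$ different lengths, and those of equal length are disjoint. Every $(0,i]$ is a disjoint union of at most $h$ of them.

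Let $\sigma_t(b)$ be the $P_b$-mass of the depth-$t$ contexts with $\iota(v)\in(b',b]$, and put $\sigma_{-1}(b)=0$. For $t\ge0$ it equals $1$ if $b'=0$, and $\mathrm{Sep}_t(A_{b'},A_b)$ otherwise. It is nondecreasing in $t$. With $\Lambda=h\ln(m+1)$, take

$$n_v=\frac\Lambda{\varepsilon^2}\sum_{b:\ \iota(v)\in(b',b]}P_b(v)\big(\sigma_{|v|}(b)+1/m\big).$$

The cost at depth $t$ is at most

$$\frac\Lambda{\varepsilon^2}\sum_b\sigma_t(b)\big(\sigma_t(b)+1/m\big)\le\frac\Lambda{\varepsilon^2}\big(h(1+V_t)+1\big).$$

For feasibility, fix $i$ and an interval $(b',b]$ in the decomposition of $(0,i]$. If $\iota(v)\in(b',b]$, then (10) gives

$$\frac{P_i(v)}{n_v}\le\frac{\varepsilon^2}{\Lambda\,(\sigma_{|v|}(b)+1/m)}.$$

Along a generation, this bound is largest at the first such context. The first such contexts at depth $t$ have total $P_b$-mass $\sigma_t(b)-\sigma_{t-1}(b)$, and their $P_i$-mass is no larger. The interval therefore contributes to $\mathbb E_iu_i$ at most

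$$\frac{\varepsilon^2}\Lambda\sum_t\frac{\sigma_t(b)-\sigma_{t-1}(b)}{\sigma_t(b)+1/m}\le\frac{\varepsilon^2}\Lambda\int_0^1\frac{dx}{x+1/m}=\frac{\varepsilon^2}h .$$

Summing over at most $h$ intervals proves feasibility. $\square$

**Theorem 7, lower bound.** Let $n$ be $\varepsilon$-feasible and put $\bar n_v=\min\{1,n_v\}$. Let $D$ be a set of contexts of one depth in the support of $P_i$, with total mass $p$. Since $P_i(v)\le1/N\le\varepsilon^2$, we have $P_i(v)/\bar n_v\le P_i(v)/n_v+\varepsilon^2$. Feasibility then gives

$$\sum_{v\in D}\frac{P_i(v)^2}{\bar n_v+P_i(v)/\varepsilon}\le\sum_{v\in D}P_i(v)\min\{P_i(v)/\bar n_v,\ \varepsilon\}\le2\varepsilon^2 .$$

By Cauchy–Schwarz,

$$\sum_{v\in D}\bar n_v\ge\frac{p^2}{2\varepsilon^2}-\frac p\varepsilon\ge\frac{p^2}{4\varepsilon^2}-1 .$$

At depth $t$, take indices $i_0<\dots<i_q$ attaining $V_t$. Apply this inequality to the contexts with $\iota(v)\le i_0$ under $P_{i_0}$, and to those with $i_{l-1}<\iota(v)\le i_l$ under $P_{i_l}$. These are at most $m$ disjoint sets. By (10), their squared masses sum to $1+V_t$. Summing over $t$ gives the lower bound. The statement about $\mathrm{OPT}$ follows from the two bounds, Theorem 2 with $k=1$, and (9). $\square$

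**Proposition 8(a).** Let the model's first $m$ tokens be fair bits and its remaining $T-m$ tokens deterministic. Rule $i$ keeps only token $0$ at step $i$ and truncates nowhere else. If $P$ is the untruncated law, then $P_i(v)\le2P(v)$. So $n_v=2P(v)/\varepsilon^2$ is feasible and costs at most $2NT$.

Fix a prompt and a token-by-token coupling. Let $D$ be the number of distinct prefixes after $m$ steps. Let $D_0$ be the number of samplers $i$ that share their prefix with no other sampler just before step $i$. Then $D\ge D_0$. If sampler $i$ does share its prefix, a companion emits $1$ at step $i$ with conditional probability $1/2$, which increases the number of distinct prefixes. Hence $\mathbb ED\ge(m-\mathbb ED_0)/2$, and so $\mathbb ED\ge m/3$. The expected cost is at least $N(T-m)m/3\ge mNT/6$. $\square$

**Proposition 8(b).** At the all-zero contexts of depth less than $m$, let the model emit $1$ with probability $\delta=m^{-1/2}\le1/2$. Everywhere else it emits $0$, until length $T$. Rule $i$ keeps only token $0$, except at step $i$, where it does not truncate.

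Put $n_v=\infty$ on the all-zero contexts, $n_v=1/m$ on the other reachable contexts, and $n_v=0$ elsewhere. This design costs at most $2NT$. Each sampler has mean load $\delta\cdot m\delta/N=\varepsilon^2$, so it is feasible.

Under any coupling, the branch that leaves the all-zero path at step $i$ is generated with probability $\delta$ on each prompt. These $m$ branches are disjoint, and each has at least $T-m$ contexts. The expected cost is at least $Nm\delta(T-m)\ge\sqrt m\,NT/2$. $\square$
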